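# Cryo-EM Distribution Matching Without Bounded Support: A Sharp Decay Threshold for Volumes With Distinguishable Common Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recovery guarantee behind CryoGAN asserts that the distribution of cryo-EM images determines a nonnegative volume of bounded support up to rotation and reflection. We determine how far bounded support can be relaxed for nonnegative volumes whose one-dimensional marginals are pairwise distinct on a set of directions of positive area. We assume a positive pose density, and known laws for the noise, the bounded shifts, and the analytic contrast transfer function. It then suffices that the mass $\tau(t)$ beyond distance $t$, on one side of a single plane, satisfy $\int_1^\infty t^{-2}\log\tau(t)\,dt=-\infty$. No smoothness or finite moment is needed. The threshold is sharp. Under any tail bound for which the integral converges, we construct arbitrarily many positive, band-limited, nearly uncorrelated volumes of this kind whose images have exactly the same distribution under uniform poses. Finally, decay and nonnegativity are unnecessary if the distinct marginals cover more than half of the sphere, and one half is optimal.**

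***Index Terms*—Single-particle cryo-EM, distribution matching, identifiability, common lines, logarithmic integral, homometric sets.**

## I. Introduction

In single-particle cryo-electron microscopy (cryo-EM), a 3D density is observed through noisy 2D projections whose poses are random and unrecorded. Gupta, McCann, Donati, and Unser [1] proposed to reconstruct it without estimating any pose. Their algorithm, CryoGAN, adjusts a volume until its simulated images are distributed like the data. The theorem that justifies this approach [1, Theorem 1] concerns nonnegative volumes of bounded support, on the grounds that a molecule is effectively of finite size.

It is not obvious that "effectively finite" can replace "finite." Common models, such as sums of Gaussians and band-limited functions, have unbounded support. If the poses were known and all views occurred, this would be harmless, because the Fourier-slice theorem determines every integrable volume. We show that unknown poses make the decay matter, and we locate the threshold.

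### A. Contributions and Outline

We study volumes whose 1D marginals are pairwise distinct on a set of directions of positive area. For a positive pose density, and with the known optics and noise of Section III, we prove the following.

1. A nonnegative volume is determined among nonnegative volumes if a single one-sided tail has a divergent logarithmic integral. This covers support in a half-space, as well as decay like $\exp(-t/\log t)$ in one direction. The simulator may use a wrong pose density.
2. No tail bound with a convergent logarithmic integral suffices, even if it holds in all directions and the poses are uniform. For example, nearly uncorrelated volumes that decay like $\exp(-t/\log^2t)$ can have identical image distributions.
3. Neither decay nor nonnegativity is needed if the marginals are distinct on more than half of the sphere. No smaller fraction has this property.

Section II reviews earlier work, and Section III sets up the model. Section IV states the theorems, Section V builds the counterexamples, and Section VI discusses their scope. The uniqueness theorem is proved in the Appendix.

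## II. Related Works

**Uniqueness With Unknown Poses.** The classical route to uniqueness is the method of common lines [3], [4], of which our proof is a measure-theoretic version. Rigorous results for compactly supported volumes under genericity conditions include [5] and, with Ewald-sphere curvature, [6]. Generic volumes in finite-dimensional models are studied in [7]. Recently, three moments were shown to determine a generic volume in a shell model [8].

Panaretos [2] and Gupta *et al.* [1] state uniqueness for nonnegative volumes of bounded support without any genericity condition. Section VI-A shows that these statements need an additional hypothesis, and we use neither. We know of no earlier sharp decay condition for unknown poses, nor of an earlier exact failure of uniqueness in 3D under uniform poses.

**Decay With Known Directions.** When the directions are known but restricted, uniqueness is governed by quasi-analyticity and support conditions [9], [10]. There, the obstruction is a part of Fourier space that is never observed. In our examples, every central plane is observed. We borrow two classical tools: Beurling's uniqueness theorem [11] and Ingham's product construction [12].

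**Homometric Sets.** Patterson [13] found noncongruent subsets of a circle with the same differences. The sum-and-difference construction of such sets is treated by Rosenblatt and Seymour [14]. Mallows and Clark [15] built noncongruent polygons with equal chord-length distributions, exploiting the fact that a line sees only two boundary features at a time. Our examples carry that idea to central planes in Fourier space.

## III. Single-Particle Cryo-EM

### A. Image-Formation Model

A *volume* is a real function $f\in L^1(\mathbb R^3)$, with Fourier transform $\hat f(\xi)=\int f(x)\exp(-ix\cdot\xi)\,dx$. Its *spectrum* is the support of $\hat f$. The projection at pose $R\in SO(3)$ is
$$P_Rf(x_1,x_2)=\int f(Rx)\,dx_3 .$$
We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. The Fourier-slice theorem reads
$$\widehat{P_Rf}(\xi)=\hat f(R\xi),\qquad \xi\in\mathbb R^2. \tag{1}$$
Thus a projection displays $\hat f$ on the plane $\Pi_R=R\,\mathbb R^2$. All planes in Fourier space pass through the origin.

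As in [1], an image is
$$y=C_{\mathbf c}S_{\mathbf t}P_Rf+n. \tag{2}$$
Here $S_{\mathbf t}$ is a shift, $C_{\mathbf c}$ multiplies the Fourier transform by a contrast transfer function (CTF) $\chi_{\mathbf c}$, and $n$ is noise.

### B. Stochastic Model

We make three assumptions.

1) The variables $R,\mathbf c,\mathbf t,n$ are independent. The pose has a density with respect to Haar measure. The noise is any real random tempered distribution.
2) The parameters $\mathbf c$ and $\mathbf t$ range over compact sets.
3) On $\mathbb R^2$, the CTFs are real, even, and uniformly bounded. They extend to entire functions of $\xi\in\mathbb C^2$, jointly continuous in $(\mathbf c,\xi)$. At some $\xi_0\in\mathbb R^2$, they are all nonzero and of the same sign.

Assumption 3) holds for $\chi_{\mathbf c}\equiv1$. It also holds, with $\xi_0=0$, for the usual CTF with a Gaussian envelope and nonzero amplitude contrast. It excludes a hard aperture. Unlike [1], we allow the characteristic functional of the noise to vanish.

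The laws of $\mathbf c$, $\mathbf t$, and $n$ are fixed throughout. We write $\mathbb P_{f,p}$ for the law of $y$ when the pose density is $p$.

## IV. The Reach of Distribution Matching

The *marginal* of $f$ in a direction $\omega\in S^2$ is the function whose value at $t$ is the integral of $f$ over $\{x\cdot\omega=t\}$. Its Fourier transform, $r\mapsto\hat f(r\omega)$, is the line that two slices through $\omega$ have in common.

A closed set $E\subset S^2$ is *separating* for $f$ if the marginals in the directions of $E$ are pairwise distinct. They may recur outside $E$, so finite symmetry groups are allowed. We write $|E|$ for area, normalized by $|S^2|=1$. The set $E$ is *visible* under $p$ if $\Pi_R\cap E$ has positive length with positive probability. When $p>0$ almost everywhere (a.e.), this just means that $|E|>0$.

Such sets exist under a simple condition, which is proved sufficient in the Appendix.

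**Proposition 1:** Let $\int(1+|x|^3)|f|<\infty$, and put $m_k(\xi)=\int(x\cdot\xi)^kf(x)\,dx$. Suppose that the quadratic form $m_2$ has three distinct eigenvalues and that $m_3\not\equiv0$. Then, for every pose density, $f$ has a visible separating set.

For $f\ge0$ and a unit vector $\mathbf e$, our decay condition is
$$\int_1^\infty\frac{\log\tau_{\mathbf e}(t)}{t^2}\,dt=-\infty,\qquad \tau_{\mathbf e}(t)=\int_{x\cdot\mathbf e>t}f(x)\,dx, \tag{3}$$
with $\log0=-\infty$.

**Theorem 1:** Under Assumptions 1)–3), let $\mathbb P_{f,p}=\mathbb P_{g,p'}$, where the pose densities $p$ and $p'$ may differ. Let $E$ be separating for $f$. Then $f=g\circ Q$ for some $Q\in O(3)$ in each of the following cases.

- (a) $f,g\ge0$, $p>0$ a.e., $|E|>0$, and $f$ satisfies (3) for one $\mathbf e$.
- (b) $f,g\ge0$, $E$ is visible under $p$, and $f$ satisfies (3) for every $\mathbf e$.
- (c) $p>0$ a.e. and $|E|>1/2$.

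No decay beyond integrability is assumed for the competitor $g$. Case (b) includes volumes of bounded support that have a visible separating set.

For the converse, let $T:[0,\infty)\to(0,1]$ be nonincreasing. Call a volume *$T$-admissible* if it is a strictly positive Schwartz function with compact spectrum and
$$\int_{|x|>t}f(x)\,dx\le T(t)\qquad\text{for all }t\ge0. \tag{4}$$
The Fourier shell correlation (FSC) of two volumes at radius $r$ is the normalized inner product of their Fourier transforms on $\{|\xi|=r\}$.

**Theorem 2:** Suppose that
$$\int_1^\infty t^{-2}\log T(t)\,dt>-\infty. \tag{5}$$
Let $R$ be uniform, and let $0<\varepsilon<1/2$ and $M\ge2$.

- (a) There are $T$-admissible volumes $f_1,\dots,f_M$, each with a separating set of positive area, such that all the $P_Rf_i$ have the same law and
$$\langle f_i,f_j\circ G\rangle\le\varepsilon\|f_i\|_2\|f_j\|_2$$
for all $i\ne j$ and every isometry $G$ of $\mathbb R^3$. Outside a ball of frequencies that holds at most a fraction $\varepsilon$ of their energy, the FSC of $f_i$ and $f_j\circ G$ has modulus at most $\varepsilon$ wherever it is defined.
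- (b) There are two noncongruent $T$-admissible volumes, each with a separating set of area greater than $1/2-\varepsilon$, whose projections have the same law.

Equal laws of projections give equal laws of images, whatever the optics and the noise. The two theorems therefore yield an exact criterion.

**Corollary 1:** Assume 1)–3) and uniform poses. Consider the nonnegative volumes that satisfy (4) and have a separating set of positive area. The image distribution determines each member of this class within the class, up to $O(3)$, if and only if $\int_1^\infty t^{-2}\log T(t)\,dt=-\infty$.

## V. Volumes With Identical Image Distributions

We prove Theorem 2. The volumes are sums of gratings inside a radial envelope. A grating shows in a projection only when it is viewed almost edge-on, and no view shows more than two gratings.

### A. The Envelope

**Lemma 1:** Assume (5). For each $\delta>0$, there is a radial function $\beta>0$ with spectrum in $\{|\xi|\le\delta\}$ such that $\beta(0)=1$ and
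$$\beta(x)\le C\,T(|x|)\exp(-\sqrt{|x|}).$$

*Proof:* We follow Ingham's construction. Let $W(t)=\exp(\sqrt{2t})/T(2t)$ and $t_j=\inf\{t\ge0:\log W(t)\ge j\}$. Then $t_j\to\infty$, and
$$\kappa:=\sum_{j\ge j_0}\frac1{t_j}=\sum_{j\ge j_0}\int_{t_j}^\infty\frac{dt}{t^2}\le\int_{t_{j_0}}^\infty\frac{\log W(t)}{t^2}\,dt .$$
By (5), we can choose $j_0$ so that $\kappa\le\delta/12$. The function
$$\phi(t)=\prod_{j\ge j_0}\frac{\sin(3t/t_j)}{3t/t_j}$$
has spectrum in $[-3\kappa,3\kappa]$. Each factor has modulus at most $1$, and at most $1/3$ if $j\le\log W(|t|)$. Hence $|\phi(t)|\le \exp(j_0)/W(|t|)$.

Let $\beta$ be the rotational average of $\phi(x_1)^2\phi(x_2)^2\phi(x_3)^2$. Its spectrum has radius at most $6\sqrt3\,\kappa\le\delta$. The decay bound follows from $\max_i|x_i|\ge|x|/2$. The averaged function vanishes only on countably many planes, so $\beta>0$. ∎

All our volumes will equal $\beta$ times a bounded positive function with compact spectrum. Such a product is band-limited and decays faster than any power, so it is a Schwartz function. After multiplication by a small common constant, it satisfies (4).

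### B. Markers

The next device produces separating sets. Let $\Omega=-\Omega$ be a closed subset of $S^2$, and let $r\ge3$ and $\delta<1/4$. With $\zeta=\lambda_1+i\lambda_2$, define
$$\nu(\lambda)=\mathbf 1_\Omega\!\left(\frac{\lambda}{|\lambda|}\right)\Big[(\operatorname{Re}\zeta^2+i\lambda_3)\,\mathbf 1_{||\lambda|-r|<1/2}+(\operatorname{Im}\zeta^2)\,\mathbf 1_{||\lambda|-r-2|<1/2}\Big].$$
The *marker* of $(\Omega,r)$ is $\mu(x)=c\int\exp(ix\cdot\lambda)\nu(\lambda)\,d\lambda$, where $c>0$ is so small that $|\mu|\le1/2$. It is real because $\nu(-\lambda)=\overline{\nu(\lambda)}$.

We have $\widehat{\beta\mu}=c\,\hat\beta*\nu$. The spectrum of $\beta\mu$ therefore lies at radii above $r-1$ and in directions within angle $\delta$ of $\Omega$.

Suppose that the cap of angular radius $\delta$ about $\omega$ lies in $\Omega$. The two polynomials in $\nu$ are harmonic and $\hat\beta$ is radial. The mean-value property gives
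$$\widehat{\beta\mu}(\xi)=(2\pi)^3c\,\nu(\xi)\qquad\text{for }\xi=r\omega\text{ and }\xi=(r+2)\omega. \tag{6}$$
These two values determine $\omega_3$ and $(\omega_1+i\omega_2)^2$. They thus determine $\omega$ up to the half-turn about the third axis.

### C. Rearranging the Gratings

For $a\in\mathbb R/2\pi\mathbb Z$, let $U_a$ be the rotation by $a$ about the third axis, and put
$$\omega_a=(\cos a,\sin a,1)/\sqrt2 .$$
Let $\Omega_a(\rho)$ be the double cap of directions within angle $\rho$ of $\pm\omega_a$. Any three distinct vectors $\omega_a$ are linearly independent. Given a finite set $\mathcal A$ of angles, we can therefore take $\rho<1/2$ so small that the following holds:

(∗) The double caps $\Omega_a(\rho)$, $a\in\mathcal A$, are disjoint, and no plane meets three of them.

Let $h$ be a volume with spectrum in the cone over $\Omega_0(\rho)$, away from the origin. For a background volume $b$ and $A\subset\mathcal A$, put
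$$h_a=h\circ U_a^{-1},\qquad f_A=b+\sum_{a\in A}h_a .$$

**Lemma 2:** Assume (∗). Suppose that, for some radial volume $b_0$, we have $\hat b=\hat b_0$ on every plane that meets two of the double caps. Let $A,B\subset\mathcal A$ have the same multiset of differences. Suppose also that there is a bijection $a\mapsto a^*$ from $A$ to $B$ such that $b$ is invariant under each $U_{a^*-a}$. Then $P_Rf_A$ and $P_Rf_B$ have the same law for uniform $R$.

*Proof:* Let $\Phi$ be a bounded Borel function on $L^1(\mathbb R^2)$, and write $\Phi_A=\Phi(P_Rf_A)$. Define
$$D_a=\Phi_{\{a\}}-\Phi_\emptyset,\qquad D_{a,a'}=\Phi_{\{a,a'\}}-\Phi_{\{a\}}-\Phi_{\{a'\}}+\Phi_\emptyset .$$
If $\Pi_R$ misses $\Omega_a(\rho)$, then $P_Rh_a=0$ by (1), so $D_a=D_{a,a'}=0$. Since $\Pi_R$ meets at most two double caps, we have, for every $R$,
$$\Phi_A=\Phi_\emptyset+\sum_{a\in A}D_a+\sum_{\{a,a'\}\subset A}D_{a,a'}. \tag{7}$$

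The volume $b+h_{a^*}$ is a rotation of $b+h_a$. Hence $\mathbb ED_{a^*}=\mathbb ED_a$.

Replacing $b$ by $b_0$ does not change $D_{a,a'}$. Indeed, both versions vanish unless $\Pi_R$ meets both double caps, and in that case $P_Rb=P_Rb_0$. As $b_0$ is radial, $\mathbb ED_{a,a'}$ depends only on $\pm(a-a')$. Taking expectations in (7) gives $\mathbb E\Phi_A=\mathbb E\Phi_B$. ∎

### D. Proof of Theorem 2(a)

**The angles.** Choose integers $q\ge4/\varepsilon$ and $d\ge2$ with $2^{d-1}\ge M$. Let $S=\{1,2,4,\dots,2^{q-1}\}$, and let $\alpha_1,\dots,\alpha_d,2\pi$ be rationally independent. For each $s\in\{\pm1\}^d$ with $s_1=1$, put
$$A_s=\Big\{\sum_{i=1}^ds_ik_i\alpha_i:\ k\in S^d\Big\}.$$
Each set has $J=q^d$ elements. Its differences are the numbers $\sum_is_i(k_i-k_i')\alpha_i$. Exchanging $k_i$ and $k'_i$ shows that their multiset does not depend on $s$.

Let $s\ne s'$ and $Q\in O(3)$. We claim that at most $2J/q$ pairs $(a,a')\in A_s\times A_{s'}$ satisfy $\omega_a=\pm Q\omega_{a'}$.

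All the lines $\mathbb R\omega_a$ lie on the cone $\xi_3^2=\xi_1^2+\xi_2^2$. If $Q$ does not preserve this cone, the two cones share at most $4\le2J/q$ lines. Otherwise, $Q$ acts on these lines by $a'\mapsto\sigma a'+a_0$ with $\sigma=\pm1$. Since $s\ne\pm s'$, some index has $s_i=-\sigma s'_i$. By rational independence, the equation $a=\sigma a'+a_0$ then fixes $k_i+k_i'$. This leaves at most two values for $k_i$, which proves the claim.

Let $\mathcal A=\bigcup_sA_s$. Choose $\rho$ so small that (∗) holds and
$$\#\{(a,a')\in A_s\times A_{s'}:\Omega_a(\rho)\cap Q\,\Omega_{a'}(\rho)\ne\emptyset\}\le 2J/q \tag{8}$$
for all $s\ne s'$ and $Q\in O(3)$. This is possible by compactness: a sequence of violations with $\rho\to0$ would have a limit that contradicts the claim.

**The volumes.** Take $\beta$ from Lemma 1 with $\delta=\rho/4$. Let
$$K_N(t)=\sum_{|k|<N}(1-|k|/N)\exp(ikt)\ge0$$
be the Fejér kernel, and let $\mu$ be the marker of $(\Omega_0(\rho/2),N+2)$. Put
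$$h(x)=\beta(x)\big(K_N(x\cdot\omega_0)-1+\mu(x)\big),\qquad b=2J\beta .$$
Then $f_{A_s}\ge J\beta/2>0$. The spectrum of $h$ lies in the cone over $\Omega_0(\rho)$, at radii at least $1-\delta$. By Lemma 2, the projections of all the $f_{A_s}$ have the same law. By (6), the cap of radius $\rho/4$ about any $\omega_a$ with $a\in A_s$ is separating for $f_{A_s}$.

**The correlations.** Let $\|\cdot\|_r$ be the $L^2$ norm on the sphere of radius $r>\delta$. The functions $\hat h_a$ have disjoint supports, so $\|\hat f_{A_s}\|_r^2=J\|\hat h\|_r^2$. An isometry acts on a Fourier transform by an orthogonal map and a phase factor. By (8) and the Cauchy–Schwarz inequality, the FSC at radius $r$ has modulus at most $2/q\le\varepsilon/2$.

The ball $|\xi|\le\delta$ holds at most a fraction $4J\|\beta\|_2^2/\|h\|_2^2$ of the energy. Disjointness of spectra gives
$$\|h\|_2^2\ge\|\beta\|_2^2\sum_{0<|k|<N}(1-|k|/N)^2 .$$
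The fraction is thus at most $\varepsilon/2$ for large $N$. Adding the contributions from inside and outside the ball bounds the full correlation by $\varepsilon$. ∎

### E. Proof of Theorem 2(b)

Let $\mathcal A$ consist of the eight multiples of $\pi/4$. We use Patterson's pair
$$A=\tfrac\pi4\{0,1,3,4\},\qquad B=\tfrac\pi4\{0,1,7,4\}.$$
In units of $\pi/4$, both sets have circular distances $1,1,2,3,3,4$. Moreover, $B$ is obtained by adding $\pi$ to one element of $A$.

Let $\Sigma$ be the union of the great circles through two of the eight points $\omega_a$. It is invariant under $U_\pi$ and under $\omega\mapsto-\omega$. Choose $\eta>0$ so small that
$$E=\{\omega:\operatorname{dist}(\omega,\Sigma)\ge3\eta,\ \omega_1\ge\eta\}$$
has area greater than $1/2-\varepsilon$. Here $\omega_1$ is the first coordinate of $\omega$. Choose $\rho<\eta$ so that (∗) holds and every great circle that meets two double caps stays within $\eta$ of $\Sigma$.

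Take $\beta$ with $\delta=\rho/4$, and let $\mu$ be the marker of $(\{\operatorname{dist}(\cdot,\Sigma)\ge2\eta\},3)$. Put
$$h(x)=\beta(x)\cos(x\cdot\omega_0),\qquad b=\beta\,(5+\mu).$$
Then $f_A,f_B\ge\beta/2$. The background is invariant under $U_\pi$. The spectrum of $\beta\mu$ misses every plane that meets two double caps. Lemma 2 therefore applies with $b_0=5\beta$. By (6), $E$ is separating for both volumes.

It remains to exclude a congruence. Among the four lines $\mathbb R\omega_a$ with $a\in A$, the two closest pairs are disjoint. For $B$, they share a line. So no orthogonal map takes the first four lines to the second four. By compactness, if $\rho$ is small enough, none takes them into the double caps indexed by $B$. On the unit sphere, however, $\hat f_B$ is supported in those double caps, while $\hat f_A(\omega_a)=\hat\beta(0)/2>0$ for $a\in A$. Hence $f_A$ and $f_B$ are not congruent. ∎

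## VI. Discussion

### A. Theorem 1 and the CryoGAN Guarantee

Separation cannot simply be deleted from Theorem 1(b), even for bounded support and $p=p'$. Let $\varphi\ge0$ be a radial bump supported in the unit ball, and consider the dumbbells
$$f=\varphi(\cdot-\mathbf e_1)+\varphi(\cdot+\mathbf e_1),\qquad g=\varphi(\cdot-2\mathbf e_2)+\varphi(\cdot+2\mathbf e_2).$$
Viewed along $w=R\mathbf e_3$, each shows two opposite bumps. Their squared distances from the origin are $1-w_1^2$ for $f$ and $4(1-w_2^2)$ for $g$.

Draw $w$ from the positive octant so that these two numbers are independent and uniform on $[0.85,0.95]$. This is possible because it forces $w_1^2+w_2^2\le15/16$. Draw the in-plane angle uniformly. The resulting pose density is bounded, and the two noncongruent volumes have the same image law.

Thus [1, Theorem 1] needs an additional hypothesis. Under uniform poses, the two projection laws differ but are not mutually singular, contrary to [2, Theorem 3.1], on which [1] relies. Theorem 1(b) and Proposition 1 provide a replacement.

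Theorem 2 also bears on volumes of bounded support. Cutting its examples off at radius $t$ changes each projection by at most $T(t)$ in $L^1$. For large $t$, this gives nearly uncorrelated volumes whose projection laws are within $2T(t)$ in the Wasserstein distance with $L^1$ cost.

### B. Limitations and Future Work

Our results concern exact distributions, with known laws for the optics and the noise. They give no algorithm or convergence rate, and the counterexamples are not models of proteins. We have not settled whether (3) suffices under uniform poses without a separating set of positive area. The endpoint $|E|=1/2$ of Theorem 1(c) also remains open here.

## Appendix: Proof of Theorem 1

We first show that matching slices forces $\hat f$ to be a patchwork of orthogonal copies of $\hat g$. We then use the decay to extend one patch to all of Fourier space. Finally, we account for the optics and the noise.

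### A. Notations and Preliminaries

The set of planes carries its rotation-invariant probability measure. Put $\gamma(s)=(\cos s,\sin s,0)$. Define continuous maps $u,v:S^2\to C_0(\mathbb R)$ by
$$u(\omega)(r)=\hat f(r\omega),\qquad v(\omega)(r)=\hat g(r\omega).$$
For $Q\in O(3)$, define the closed sets
$$F_Q=\{\omega\in S^2:u(\omega)=v(Q\omega)\},\qquad Z_Q=\{\Pi:\hat f=\hat g\circ Q\text{ on }\Pi\}.$$
The *slice law* of $(f,p)$ is the joint law of the variables $\hat f(R\xi)$, $\xi\in\mathbb Q^2$.

We use the following classical result.

**Theorem 3 (Beurling; see [11, Chapter VII.B]):** Let $k\in L^1(\mathbb R)$ be complex-valued, with
$$\int_1^\infty t^{-2}\log\Big(\int_t^\infty|k|\Big)\,dt=-\infty .$$
If $\hat k$ vanishes on a set of positive Lebesgue measure, then $k=0$.

### B. Matching Slices Gives a Patchwork

**Lemma 3:** Let $D\subset S^2$ be a Borel set and $\psi:D\to S^2$ a Borel map. There is a countable set $\mathcal Q\subset O(3)$ with the following property. For almost every $(a,b)\in D^2$ such that
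$$\psi(a)\cdot\psi(b)=a\cdot b, \tag{9}$$
some $Q\in\mathcal Q$ satisfies both $a=Q\psi(a)$ and $b=Q\psi(b)$.

*Proof:* Put $\Psi(a)=(a,\psi(a))\in\mathbb R^6$. Call a Borel set $D'\subset D$ of positive area a *piece* if there is a linear subspace $L\supset\Psi(D')$ such that $D'\cap\Psi^{-1}(L')$ is null for every subspace $L'\not\supset L$.

Every Borel set of positive area in $D$ contains a piece. Indeed, intersect it with $\Psi^{-1}(L)$, where $L$ has the least dimension for which the intersection has positive area. A maximal disjoint family of pieces $D_j$, with subspaces $L_j$, is therefore countable and covers almost all of $D$.

Equip $\mathbb R^6$ with the nondegenerate form $[(a,a'),(b,b')]=a\cdot b-a'\cdot b'$. Equation (9) says that $\Psi(a)$ and $\Psi(b)$ are orthogonal for this form.

Suppose that (9) holds on a subset of $D_i\times D_j$ of positive measure. By Fubini's theorem and the defining property of $D_j$, we have $L_j\subset\Psi(a)^\perp$ for a set of $a\in D_i$ of positive area. The defining property of $D_i$ then gives $L_i\subset L_j^\perp$. Hence $\dim L_i+\dim L_j\le6$.

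A set of positive area spans $\mathbb R^3$, so both subspaces project onto the first factor. They are therefore three-dimensional, and they are the graphs of linear maps $A_i$ and $A_j$. Their orthogonality means that $A_i^{\mathsf T}A_j=I$. Since $|A_ia|^2=|a|^2$ on a set of positive area, $A_i$ is orthogonal. Thus $A_j=A_i$. Take for $\mathcal Q$ the maps $A_i^{-1}$ that arise in this way. ∎

**Proposition 2:** Suppose that $(f,p)$ and $(g,p')$ have the same slice law. Let $E$ be separating for $f$ and visible under $p$.

- (i) Some $Z_Q$ has positive measure.
- (ii) If $p>0$ a.e., there are $Q_1,\dots,Q_k\in O(3)$, with $k\le1/|E|$, such that each $Z_{Q_i}$ has positive measure and $F_{Q_1}\cup\dots\cup F_{Q_k}=S^2$.

*Proof:* Disintegrating over the common slice law gives a coupling of $R\sim p$ and $R'\sim p'$ under which the slices agree on $\mathbb Q^2$. By continuity, almost surely,
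$$u(R\gamma(s))=v(R'\gamma(s))\qquad\text{for all }s. \tag{10}$$

The map $u$ is continuous and injective on the compact set $E$. Hence
$$\psi=(u|_E)^{-1}\circ v$$
is continuous on $D=v^{-1}(u(E))$. Let $\mathcal Q$ be given by Lemma 3.

Draw independent uniform angles $s_1,s_2$, independently of the poses. The pair $(a_1,a_2)=(R'\gamma(s_1),R'\gamma(s_2))$ has an absolutely continuous law on $S^2\times S^2$.

Consider the event that $R\gamma(s_1)$ and $R\gamma(s_2)$ both lie in $E$. On it, (10) gives $\psi(a_i)=R\gamma(s_i)$, so (9) holds. By Lemma 3, almost surely on this event, some $Q\in\mathcal Q$ satisfies
$$R'\gamma(s_i)=QR\gamma(s_i),\qquad i=1,2 .$$
The two vectors $\gamma(s_i)$ almost surely span $\mathbb R^2$. Then $R'=QR$ on $\mathbb R^2$, and (10) gives $\Pi_R\in Z_Q$.

Given $R$, the event has positive probability whenever $\Pi_R\cap E$ has positive length. We conclude that, almost surely,
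$$\Pi_R\cap E\text{ has positive length}\quad\Longrightarrow\quad\Pi_R\in\bigcup_{Q\in\mathcal Q}Z_Q. \tag{11}$$
Delete from $\mathcal Q$ every $Q$ for which $Z_Q$ is null. This preserves (11), because $\mathcal Q$ is countable and $R$ has a density. Visibility now gives (i).

For (ii), note that $\psi=Q^{-1}$ on $Q(E\cap F_Q)$. Distinct orthogonal maps agree on at most a great circle. These sets are therefore disjoint up to null sets, and
$$\sum_{Q\in\mathcal Q}|E\cap F_Q|\le1 .$$
Consequently, the points of $E$ that belong to at most $1/|E|$ of the sets $F_Q$, $Q\in\mathcal Q$, form a set of positive area.

Since $p>0$ a.e., (11) holds for almost every plane. Apply Fubini's theorem to the pairs $(\omega,\Pi)$ with $\omega\in\Pi$. The pairs for which $\omega\in E$ and $\Pi\cap E$ has zero length form a null set. Thus, for almost every $\omega\in E$, almost every plane through $\omega$ lies in some $Z_Q$ with $Q\in\mathcal Q$.

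Choose such a point $\omega$ that belongs only to $F_{Q_1},\dots,F_{Q_k}$, with $k\le1/|E|$. A plane through $\omega$ can lie in $Z_Q$ only if $\omega\in F_Q$. The closed set $Z_{Q_1}\cup\dots\cup Z_{Q_k}$ therefore contains almost every plane through $\omega$, and hence every such plane. These planes cover the sphere, which proves (ii). ∎

### C. Recovery Without Optics or Noise

We now prove the conclusion of Theorem 1 under the assumption that the slice laws agree.

In case (c), Proposition 2(ii) gives $k=1$. Thus $\hat f=\hat g\circ Q_1$ everywhere.

In cases (a) and (b), there are $Q$ and $\mathbf e\in F_Q$ such that $Z_Q$ has positive measure and (3) holds for $\mathbf e$. In case (a), take the given $\mathbf e$ and use Proposition 2(ii). In case (b), take $Q$ from Proposition 2(i) and any unit vector $\mathbf e$ in a plane of $Z_Q$.

Put $h=f-g\circ Q$. Since $\mathbf e\in F_Q$, the volumes $f$ and $g\circ Q$ have the same marginal in direction $\mathbf e$. Both are nonnegative, so
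$$\int_{x\cdot\mathbf e>t}|h|\le2\tau_{\mathbf e}(t). \tag{12}$$
This is the only use of nonnegativity.

Fix $\eta\in\mathbf e^\perp\setminus\{0\}$, and define
$$k_\eta(t)=\int_{\mathbf e^\perp}h(x+t\mathbf e)\exp(-i\eta\cdot x)\,dx .$$
This function is integrable, and its Fourier transform is $s\mapsto\hat h(\eta+s\mathbf e)$. By (3) and (12), it satisfies the decay hypothesis of Theorem 3.

Every plane that does not contain $\mathbf e$ has the form $\{\eta'+(z\cdot\eta')\mathbf e:\eta'\in\mathbf e^\perp\}$ for a unique $z\in\mathbf e^\perp$. The planes of $Z_Q$ correspond to a set of $z$ of positive Lebesgue measure. For each such $z$, we have $\hat k_\eta(z\cdot\eta)=0$. By Fubini's theorem, the zero set of $\hat k_\eta$ has positive measure.

Theorem 3 gives $k_\eta=0$. As $\eta\ne0$ was arbitrary and $\hat h$ is continuous, $h=0$.

### D. Recovery With Optics and Noise

It remains to show that $\mathbb P_{f,p}$ determines the slice law. Put $X=C_{\mathbf c}S_{\mathbf t}P_Rf$. Its Fourier transform is continuous and bounded by a deterministic constant.

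For a real Schwartz function $\varphi$, the characteristic function of $\langle y,\varphi\rangle$ is the product of those of $\langle X,\varphi\rangle$ and $\langle n,\varphi\rangle$. The last one is known and is nonzero near the origin. Hence the image law determines all moments of the bounded variable $\langle X,\varphi\rangle$.

By polarization, it determines $\mathbb E\prod_{j=1}^k\langle X,\varphi_j\rangle$ for all Schwartz functions $\varphi_j$. It therefore determines the bounded continuous functions
$$\mathbb E\prod_{j=1}^k\hat X(\xi_j)=\Big[\mathbb E\prod_{j=1}^k\chi_{\mathbf c}(\xi_j)\Big]\Big[\mathbb E\exp\Big(-i\mathbf t\cdot\sum_{j=1}^k\xi_j\Big)\Big]\ \mathbb E\prod_{j=1}^k\hat f(R\xi_j).$$

Both bracketed factors are known, and they are entire by Assumptions 2) and 3). The first is nonzero at $(\xi_0,\dots,\xi_0)$, and the second is nonzero at the origin. Their product is thus nonzero on a dense subset of $\mathbb R^{2k}$. By continuity, the last factor is determined everywhere.

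Since $\overline{\hat f(R\xi)}=\hat f(-R\xi)$, this yields all joint moments of the real and imaginary parts of the bounded variables $\hat f(R\xi)$. These moments determine the slice law, which completes the proof of Theorem 1. ∎

### E. Proof of Proposition 1

The marginal in direction $\omega$ determines $(m_2(\omega),m_3(\omega))$. By the inverse function theorem, $\omega$ has a separating neighborhood if the homogeneous polynomial $\det(\xi,\nabla m_2,\nabla m_3)$ is nonzero at $\omega$. If this polynomial is not identically zero, countably many such neighborhoods cover almost all of the sphere, and one of them is visible.

Suppose that it is identically zero. Then $m_3$ is annihilated by the vector field $V=\xi\times\nabla m_2$. Let $\lambda$ be the middle eigenvalue of $m_2$. We can write $m_2-\lambda|\xi|^2=\ell_+\ell_-$ with independent real linear forms, and $V$ annihilates this product.

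The field $V$ is tangent to each great circle $\{\ell_\pm=0\}$ and vanishes on it at only two points. Any polynomial annihilated by $V$ is therefore constant on each of the two circles. If the polynomial is odd, it vanishes on both.

It follows that $m_3=\ell_+\ell_-\ell$ for a linear form $\ell$. Then $V\ell=0$, so $\ell$ also vanishes on both circles. This forces $\ell=0$ and contradicts $m_3\not\equiv0$. ∎
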